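# Rigidity of FokasNet lifts: Characterizing well-posed boundary completion via a spectral gap threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

FokasNets compute the missing boundary values of a Physics-Informed Neural Network from the Global Relation and extend them into the domain by a lift. We ask which lifts make this completion well posed whenever the boundary value problem is stable. For semilinear elliptic equations, we derive an exact minimax formula for the spectral gap that a solution must exceed to guarantee a nondegenerate completion. This threshold vanishes if and only if the lift is the harmonic extension and its range lies in the test space. We then show that even a finite threshold is rigid. For square systems with at least three overlapping lift functions, it forces these functions to be harmonic up to one common weight. For planar analytic lifts, the same holds locally for any number of tests once there are four unknowns. Both counts are sharp. The Coons lift used on the square has infinite threshold for every test family: for $-\Delta u+u^3=F$, an exact network can have two completions. We also give an explicit stable Bratu problem for which networks arbitrarily close to the exact one have none.

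## 1 Introduction

Physics-Informed Neural Networks (PINNs) [2] approximate the solution of a PDE by minimizing its residual. Dirichlet data are often imposed by writing the approximation as $L+\beta v_\theta$, where the lift $L$ extends the data, the gate $\beta$ vanishes on the boundary and $v_\theta$ is a network [3, 4]. The lift is usually chosen for convenience, since the network can absorb the difference between two lifts.

Georgiou, Shukla, Fokas and Karniadakis [1] recently extended this construction to mixed problems. In their FokasNets, the lift also carries the unknown part of the Dirichlet trace. At each training step this trace is *completed* by solving the Global Relation (GR) of the Fokas method [5]. They use the harmonic extension on the disk and the ball, and Coons interpolation on the square and the parallelogram. Their error estimates and approximation theorems assume that the completion is uniquely and stably solvable.

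When the equation has a reaction term, the interior values of the lift enter the GR. The network is frozen during the solve and cannot compensate for them. This raises the question studied here: *for which lifts does the stability of the PDE pass to the completion?* If the lift functions are themselves tests, the completion is a Galerkin method and its stability is classical. Our subject is the converse.

Stability results for the numerical Fokas method, such as [6], concern linear problems in which no lift appears. In Petrov–Galerkin theory, one fixes the equation and adapts the tests to it [7], or characterizes the forms for which all Galerkin spaces work [8]. We instead fix the spaces and vary the equation. The closest results we know are the finite-dimensional sign and determinant criteria for injectivity of Sandberg and Willson [9] and Müller et al. [10]. Our Proposition 4.1 and the first step of Theorem 4.2 are continuum versions of these. With finitely many nodes, such criteria hold on open sets of matrices. On a continuum with harmonic tests, we show that they essentially determine the lift.

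The contributions of this work are the following:

1. We compute exactly the spectral gap threshold of any lift and any finite test family, and show that degenerate completions occur at solutions that a network represents exactly (Theorem 3.2 and Proposition 3.6).
2. We prove that only the harmonic extension can have threshold zero (Theorem 3.4).
3. We prove rigidity theorems for lifts with a finite threshold, or with a unique completion for the cubic reaction (Theorems 4.2 and 4.5).
4. We classify the admissible lifts for the Neumann problem on the disk and the ball, and show that no amount of oversampling repairs the Coons lift (Section 5).

Section 2 fixes the setting. Section 3 develops the threshold, and Section 4 proves the rigidity theorems. Section 5 applies them to the constructions of [1], and Section 6 concludes.

## 2 Problem setting and preliminaries

Let $\Omega\subset\mathbb R^{n_x}$, $n_x\ge2$, be a bounded connected Lipschitz domain, and let $R$ be smooth. We consider the mixed problem:
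$$-\Delta u+R(u)=F\ \text{ in }\Omega,\qquad u|_{\Gamma_D}=g_D,\qquad \partial_nu|_{\Gamma_N}=w_N,\tag{1}$$
where $\Gamma_D$ may be empty. Let $H^1_D$ be the space of $H^1$ functions vanishing on $\Gamma_D$. Integrals are over $\Omega$ unless stated otherwise. For a potential $c\in C(\overline\Omega)$, define:
$$B_c(f,h):=\int\nabla f\cdot\nabla h+cfh,\qquad \lambda_1(c):=\inf_{0\ne\psi\in H^1_D}\frac{B_c(\psi,\psi)}{\int\psi^2}.$$
The *gap* of a solution $u$ is $\lambda_1(R'(u))$, and $u$ is *stable* if its gap is positive.

The function $\lambda_1$ is concave, and $\lambda_1(c+\mu)=\lambda_1(c)+\mu$ for constant $\mu$. On uniformly bounded sets of potentials it is Lipschitz in the $L^{n_x}$ norm. This follows from the Hölder and Sobolev inequalities, since the normalized minimizers are bounded in $H^1$.

### 2.1 The lift and the Global Relation completion

As in [1, Section 5.1], the lifted approximation is:
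$$u_\theta(\cdot;z)=\ell_0+z\cdot\ell+\beta v_\theta,\qquad z\in\mathbb R^m.$$
Here $\ell_0$ carries $g_D$, and the components of $\ell=(\ell_1,\dots,\ell_m)^\top$ have linearly independent traces. The gate is positive in $\Omega$ and zero on $\partial\Omega$. The networks, of arbitrary finite width, form a linear space that is dense in $C(\overline\Omega)$ [14].

The tests $\varphi=(\varphi_1,\dots,\varphi_n)^\top$ are real, harmonic and linearly independent. All these functions lie in $C^2(\overline\Omega)$. We assume that:
$$V:=\operatorname{span}\{\ell_1,\dots,\ell_m\}\subset H^1_D,\qquad W:=\operatorname{span}\{\varphi_1,\dots,\varphi_n\}\subset H^1_D.$$
Thus the unknown flux on $\Gamma_D$ does not enter the GR. Integrals are evaluated exactly. By Green's identity, the GR residual of [1] is:
$$r_k(z;\theta)=\int\nabla u_\theta\cdot\nabla\varphi_k+\bigl(R(u_\theta)-F\bigr)\varphi_k-\int_{\Gamma_N}w_N\varphi_k,\qquad k=1,\dots,n.\tag{2}$$
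A *completion* is a zero of $r(\cdot;\theta)$. The Jacobian of (2) is:
$$J_r=J\bigl(R'(u_\theta)\bigr),\qquad J(c)_{kj}:=B_c(\ell_j,\varphi_k).$$

We call $c$ *degenerate* if $J(c)$ has a nontrivial kernel. The rules (R), (LS) and (P) of [1] solve $r=0$, $J_r^\top r=0$ and $\Pi r=0$, respectively. Each accepts every zero of $r$, and each has a singular Jacobian there if $J_r$ has a kernel. Degeneracy and non-uniqueness of completions therefore affect all three rules.

### 2.2 Auxiliary results

A nonzero harmonic function $h$ on a connected open set has a nowhere dense zero set, and takes both signs near each of its zeros. Hence, for continuous $f$:
$$fh\ge0\text{ everywhere}\quad\Longrightarrow\quad f=0\text{ wherever }h=0.\tag{3}$$
We also use two published theorems.

**Theorem 2.1 (Harmonic division [12, Theorem 2.6]).** *Let $f$ be real-analytic and $h\not\equiv0$ harmonic on a domain. If $f$ vanishes wherever $h$ does, then $f=qh$ with $q$ real-analytic.*

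**Theorem 2.2 (Local fundamental theorem of projective geometry [13]).** *A continuous injective map from a connected open subset of $\mathbb{RP}^2$ to $\mathbb{RP}^2$ that takes collinear points to collinear points is the restriction of a projective transformation.*

## 3 The spectral gap threshold of a lift

In this section we measure how much stability a lift loses.

**Definition 1 (Threshold and defect).** The *threshold* of the pair $(V,W)$ is:
$$\mu_*:=\sup\{\lambda_1(c):c\text{ is degenerate}\}.$$
For $0\ne f\in V$, let $W_f:=\{h\in W\setminus\{0\}:fh\ge0\text{ in }\Omega\}$. For $h\in W_f$, the *defect* is:
$$\mathcal I(f,h):=\int_{\{fh>0\}}\frac{|h\nabla f-f\nabla h|^2}{4fh}\in[0,\infty].$$

Thus $J_r$ is injective at every solution whose gap exceeds $\mu_*$. Note that $\int fh>0$ for $h\in W_f$, so $W_f$ is convex.

For $0\neq f=z\cdot\ell$, put $\Psi_f(c):=J(c)z\in\mathbb R^n$. This map is affine in $c$, and:
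$$\Psi_f\bigl(c+f\,(s\cdot\varphi)\bigr)=\Psi_f(c)+\mathsf Gs,\qquad \mathsf G:=\int f^2\varphi\varphi^\top\succ0.\tag{4}$$
In particular, $\Psi_f$ is onto. If $\mathcal C$ is a nonempty convex set of potentials, separation in $\mathbb R^n$ gives:
$$0\notin\Psi_f(\mathcal C)\quad\Longrightarrow\quad\text{some }h\in W\setminus\{0\}\text{ has }B_c(f,h)\ge0\text{ for all }c\in\mathcal C.\tag{5}$$

### 3.1 The minimax formula

The following lemma identifies the worst potential for a given pair $(f,h)$. It rests on the completion of squares familiar from Picone's identity and from variational formulas for the principal eigenvalue [11].

**Lemma 3.1 (Worst potential).** *Let $f\in V$ and $h\in W$ be nonzero, and let $\mu\in\mathbb R$. Then:*
$$\inf_{\lambda_1(c)\ge\mu}B_c(f,h)=\begin{cases}\mu\int fh-\mathcal I(f,h),&h\in W_f,\\-\infty,&\text{otherwise.}\end{cases}$$

*Proof.* Let $X\in C_c^\infty(\Omega;\mathbb R^{n_x})$ and $0\le c_0\in C(\overline\Omega)$. For $c=\mu+c_0+|X|^2+\operatorname{div}X$, integration by parts gives:
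$$B_c(f,h)=\int(\nabla f-Xf)\cdot(\nabla h-Xh)+\int(\mu+c_0)fh.\tag{6}$$
The same identity with both arguments equal to $\psi\in H^1_D$ shows that $\lambda_1(c)\ge\mu$. If $fh<0$ somewhere, a large $c_0$ supported there makes (6) arbitrarily negative.

Let $h\in W_f$ and take $c_0=0$. The right side of (6) is continuous in $X\in L^2$. To bound the infimum from above, we may therefore take $X=\nabla(fh)/(2fh)$ on $\{fh>\varepsilon\}$ and $X=0$ elsewhere. The first integral in (6) becomes:
$$-\int_{\{fh>\varepsilon\}}\frac{|h\nabla f-f\nabla h|^2}{4fh}+\int_{\{fh\le\varepsilon\}}\nabla f\cdot\nabla h.$$
This tends to $-\mathcal I(f,h)$ as $\varepsilon\downarrow0$, since $\nabla f\cdot\nabla h=0$ almost everywhere on $\{fh=0\}$.

For the lower bound, let $\lambda_1(c)\ge\mu$ and $\psi_\varepsilon=\sqrt{fh+\varepsilon^2}-\varepsilon\in H^1_D$. On $\{fh>0\}$ we have:
$$|\nabla\psi_\varepsilon|^2\le\frac{|\nabla(fh)|^2}{4fh}=\nabla f\cdot\nabla h+\frac{|h\nabla f-f\nabla h|^2}{4fh},$$
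and $\nabla\psi_\varepsilon=0$ elsewhere in $\Omega$. Hence:
$$\mu\int\psi_\varepsilon^2\le B_c(\psi_\varepsilon,\psi_\varepsilon)\le\int\nabla f\cdot\nabla h+\mathcal I(f,h)+\int c\,\psi_\varepsilon^2.$$
Letting $\varepsilon\downarrow0$ completes the proof. ∎

**Theorem 3.2 (Minimax formula for the threshold).** *With $\min\emptyset=\infty$, we have:*
$$\mu_*=\sup_{0\ne f\in V}\ \min_{h\in W_f}\ \frac{\mathcal I(f,h)}{\int fh}.\tag{7}$$

*Proof.* Fix $f\neq0$ and set $\mu(f):=\sup\{\lambda_1(c):\Psi_f(c)=0\}$. By (4), $\mu(f)>-\infty$. It suffices to show that $\mu(f)$ equals the minimum in (7).

If $\Psi_f(c)=0$ and $h\in W_f$, Lemma 3.1 gives $0\ge\lambda_1(c)\int fh-\mathcal I(f,h)$. Thus $\mu(f)\le\mathcal I(f,h)/\int fh$ for all $h\in W_f$. This also settles the case $\mu(f)=\infty$.

If $\mu(f)<\infty$, apply (5) to the convex set $\{c:\lambda_1(c)>\mu(f)\}$. The resulting $h$ satisfies $B_{c+\varepsilon}(f,h)\ge0$ whenever $\lambda_1(c)\ge\mu(f)$ and $\varepsilon>0$. Let $\varepsilon\downarrow0$ and apply Lemma 3.1. We obtain $h\in W_f$ and $\mathcal I(f,h)\le\mu(f)\int fh$. ∎

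**Remark 3.3 (A one-mode example).** On the unit square with $\Gamma_D=\{x=0\}\cup\{x=1\}$, take the Coons lift $\ell_1=\sin\pi x$ and the test $\varphi_1=\sin\pi x\,\cosh\pi(y-\frac12)$. Then (7) gives:
$$\mu_*=\frac{\pi^2}{4}\Bigl(1-\frac{\arctan\sinh(\pi/2)}{\sinh(\pi/2)}\Bigr)\approx1.22.$$

We can now identify the lifts that lose nothing.

**Theorem 3.4 (Characterization of the harmonic lift).** *The matrix $J(c)$ is injective for every $c$ with $\lambda_1(c)>0$ if and only if $V\subset W$, that is, every $\ell_j$ is harmonic and is a linear combination of the tests.*

*Proof.* If $V\subset W$, then $B_c(f,f)>0$ shows that $\Psi_f(c)\ne0$.

Conversely, suppose that $\mu_*\le0$, and let $0\ne f\in V$. By Theorem 3.2, some $h\in W_f$ has $\mathcal I(f,h)=0$. Consider the nonnegative function $f/h$ on $\{h\ne0\}$. Its gradient vanishes where it is positive, because $\mathcal I(f,h)=0$. The gradient also vanishes at its zeros, which are minima. So $f/h$ is locally constant, and $\Delta f=0$ on the dense set $\{h\neq0\}$. By continuity, $f$ is harmonic. It agrees with a multiple of $h$ on an open set, hence everywhere. ∎

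**Remark 3.5 (Adding tests).** Suppose that $\Gamma_D=\emptyset$ and that $V$ contains a function positive on $\overline\Omega$. If the lift is not harmonic, then $\mu_*$ has a positive lower bound independent of $W$. Indeed, the positive elements span $V$, so one of them, $f$, is not harmonic. For harmonic $h\ge0$ with $\int fh=1$, put $\rho=\sqrt{h/f}$. Then $\int f^2\rho^2=1$ and $\mathcal I(f,h)=\int f^2|\nabla\rho|^2$. If the defect tended to zero along a sequence, Poincaré's inequality would make $\rho$ converge in $L^2$ to a positive constant. Then $f$ would be an $L^1$ limit of harmonic functions, a contradiction.

### 3.2 Realization by networks

We next show that degenerate potentials arise from actual problems and finite networks.

**Proposition 3.6 (Failure at an exact network).** *Let $I$ be an open interval and $T:I\to\mathbb R$ a continuous map with $R'\circ T=\mathrm{id}$. Suppose that $c\in C(\overline\Omega;I)$, that $J(c)z=0$ with $z\ne0$, and that $\mu<\lambda_1(c)$. For every sufficiently small $t\ge0$, there are data for (1) and a network such that $u^\dagger=u_\theta(\cdot;0)$ is an exact solution with gap greater than $\mu$, and:*

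1. *if $t=0$, then $J_r(0;\theta)z=0$;*
2. *if $t>0$, then both $0$ and $tz$ are completions.*

*Proof.* Put $f=z\cdot\ell$ and $c_s=c+f\,(s\cdot\varphi)$ for $s\in\mathbb R^n$, $|s|\le\rho$. Choose $\rho>0$ so small that every $c_s$ takes values in $I$ and has $\lambda_1(c_s)>\mu$. By (4), $s\cdot\Psi_f(c_s)>0$ for $|s|=\rho$.

For $\varepsilon>0$, approximate $T(c_s)/(\beta+\varepsilon)$ by networks at finitely many values of $s$, and combine them by a partition of unity in $s$. This gives networks $v_s^\varepsilon$, continuous in $s$, with uniform error at most $\varepsilon$. Define:
$$c_s^{\varepsilon,t}:=\int_0^1R'(\beta v_s^\varepsilon+\tau tf)\,d\tau.$$
As $(\varepsilon,t)\to0$, these potentials stay bounded and converge to $c_s$ on compact subsets of $\Omega$, uniformly in $s$. They therefore converge in $L^{n_x}$, uniformly in $s$.

For small $\varepsilon$ and $t$, it follows that $\lambda_1(c_s^{\varepsilon,0})>\mu$ for all $s$, and that $s\cdot\Psi_f(c_s^{\varepsilon,t})>0$ for $|s|=\rho$. By Brouwer's theorem, $\Psi_f(c_s^{\varepsilon,t})=0$ for some $s$.

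For this $s$, take $v_\theta=v_s^\varepsilon$, $\ell_0=0$ and $u^\dagger=\beta v_\theta$, and read the data off (1). Then $r(0;\theta)=0$, and:
$$J_r(0;\theta)z=\Psi_f(c_s^{\varepsilon,0}),\qquad r(tz;\theta)=t\,\Psi_f(c_s^{\varepsilon,t}).$$
Both claims follow. ∎

For $R(u)=u^2$ we may take $I=\mathbb R$. Hence, for this single reaction, $\mu_*$ is the supremum of the gaps of exactly represented solutions with a degenerate completion. In particular, every non-harmonic lift produces a second, wrong completion at some stable exact solution.

## 4 Rigidity of admissible lifts

In practice one might accept a finite threshold, or only require uniqueness for a monotone reaction. We show that both weaker demands lead to the *sign condition*:
$$W_f\ne\emptyset\qquad\text{for every }0\ne f\in V.\tag{S}$$

**Proposition 4.1 (Monotone reactions).** *Let $R(u)=u^3$ or $R(u)=e^u$. There is at most one completion for all data and all networks if and only if every $0\ne f\in V$ admits $h\in W_f$ with $B_0(f,h)\ge0$. If (S) fails, then $\mu_*=\infty$, and two completions occur at exact solutions of arbitrarily large gap.*

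*Proof.* Suppose the condition holds, and that $u$ and $u+f$ are completed approximations for the same network, with $f\ne0$. Testing the difference of their residuals with $h$ gives:
$$0=B_0(f,h)+\int\bigl(R(u+f)-R(u)\bigr)h.$$
The right side is positive because $R$ is strictly increasing, a contradiction.

Suppose the condition fails for $f$. If $\Psi_f$ had no zero in $\{c>0\}$, the test $h$ given by (5) would satisfy $fh\ge0$ and $B_0(f,h)\ge0$. So some $c>0$ is degenerate, and Proposition 3.6 applies with $I=(0,\infty)$. If $W_f=\emptyset$, the same argument applies to $\{c>\mu\}$ for every $\mu>0$. ∎

The last assertion also holds for the time-stepping reaction $u^3+u/\Delta t$ of [1], for any $\Delta t$, on taking $I=(1/\Delta t,\infty)$.

Condition (S) allows a different test for each $f$, with no linear dependence on $f$. Nevertheless, it forces a linear structure.

### 4.1 Square systems

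We say that the lift *overlaps* if some ratio $\ell_i/\ell_j$ is not locally constant on $\{x\in\Omega:\ell_j(x)\ne0\}$. This does not depend on the basis of $V$. It holds for every real-analytic lift with $m\ge2$.

**Theorem 4.2 (Rigidity of square systems).** *Let $n=m\ge3$ and suppose that the lift overlaps. Then (S) holds if and only if:*
$$\ell(x)=w(x)\,M\varphi(x),\qquad x\in\Omega,\tag{8}$$
*for a constant invertible matrix $M$ and a scalar function $w\ge0$.*

*Proof.* If (8) holds, then $z\cdot M\varphi\in W_{z\cdot\ell}$ for $z\neq0$. We prove the converse in four steps.

*Step 1: determinants.* By (S), the matrix $\int c\,\varphi\ell^\top$ is nonsingular for every $c>0$. Its determinant therefore has a fixed sign. For $X=(x_1,\dots,x_m)\in\Omega^m$, put $D_\ell(X)=\det(\ell_j(x_i))$ and $D_\varphi(X)=\det(\varphi_j(x_i))$. Letting $c$ tend to $\sum_i\delta_{x_i}$ shows that $D_\ell D_\varphi$ does not change sign. Since $D_\varphi$ is a nonzero harmonic function on $\Omega^m$, (3) gives:
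$$D_\varphi(X)=0\quad\Longrightarrow\quad D_\ell(X)=0.\tag{9}$$
Any independent values of $\ell$ can be extended to a basis consisting of values of $\ell$. So (9) implies that $\ell(x_1),\dots,\ell(x_k)$ are dependent whenever $\varphi(x_1),\dots,\varphi(x_k)$ are.

*Step 2: the case $m=3$.* Using only (9) and overlap, we show that $\ell(x)\in\mathbb R\,M\varphi(x)$ for some invertible $M$ and all $x$.

On $O=\{\ell\ne0\}$, the maps $[\ell]$ and $[\varphi]$ into $\mathbb{RP}^2$ are both defined. By Step 1, $[\ell]=\Phi\circ[\varphi]$ for a map $\Phi$ on $[\varphi](O)$ that preserves collinearity.

The map $[\varphi]$ is a submersion on a dense open set $O'\subset O$. Otherwise, on some small ball we would have $\varphi_3/\varphi_1=\eta(s)$, where $s=\varphi_2/\varphi_1$ and $\nabla s\ne0$. Both ratios solve $\operatorname{div}(\varphi_1^2\nabla\,\cdot\,)=0$, so $\eta''=0$. This contradicts the independence of the tests.

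It follows that $\Phi$ is $C^1$ on the open set $[\varphi](O')$. By overlap, $d\Phi(\xi)\ne0$ at some point $\xi$ of this set.

Suppose that $d\Phi(\xi)$ has rank one, and let $\mathcal L$ be the line through $\Phi(\xi)$ tangent to its image. Since the $\ell_j$ are independent, the open set $E=\{\xi'\in[\varphi](O'):\Phi(\xi')\notin\mathcal L\}$ is nonempty. For $\xi'\in E$, points of the line $\xi\xi'$ near $\xi$ are mapped into the line $\Phi(\xi)\Phi(\xi')$, which differs from $\mathcal L$. So $d\Phi(\xi)$ annihilates the direction of $\xi\xi'$. Since $E$ is open, this forces $d\Phi(\xi)=0$, a contradiction.

Thus $\Phi$ is injective on a disk $U$ around $\xi$. By Theorem 2.2, it agrees there with a projective map $[M]$. Given any $\xi'\in[\varphi](O)$, take two lines through $\xi'$ that meet $U$. The point $\Phi(\xi')$ lies on both of their images under $[M]$, so $\Phi(\xi')=[M]\xi'$.

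*Step 3: general $m$.* Choose points $p_1,\dots,p_m$ at which $D_\ell\ne0$, and hence $D_\varphi\neq0$. Change both bases so that $\ell(p_i)=\varphi(p_i)=e_i$. After relabeling, $\ell_2/\ell_1$ is not locally constant.

For $k\ge3$, fix $x_j=p_j$ in (9) for all $j\notin\{1,2,k\}$. The triples $(\ell_1,\ell_2,\ell_k)$ and $(\varphi_1,\varphi_2,\varphi_k)$ then satisfy the hypotheses of Step 2. Evaluation at $p_1,p_2,p_k$ shows that the resulting matrix is diagonal. Hence there are constants $d_j\ne0$ with:
$$\ell_j\varphi_1=d_j\,\ell_1\varphi_j,\qquad j=2,\dots,m.$$
Put $M=\operatorname{diag}(1,d_2,\dots,d_m)$. The vectors $\ell$ and $M\varphi$ are dependent on $\{\varphi_1\ne0\}$, hence everywhere. By Step 1, $\ell=0$ wherever $\varphi=0$. This proves (8) with some real $w$, which is continuous on $\{\ell\ne0\}$.

*Step 4: the sign of $w$.* We have $D_\ell D_\varphi=\det M\cdot D_\varphi^2\prod_iw(x_i)$, and $D_\varphi\ne0$ on a dense set. If $w$ took both signs, so would $D_\ell D_\varphi$. Replacing $M$ by $-M$ if necessary, we obtain $w\ge0$. ∎

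If (8) holds with $\sqrt w\in H^1(\Omega)$, then choosing $f=wh$ in (7) gives:
$$\mu_*\le\max_{0\ne h\in W}\frac{\int h^2|\nabla\sqrt w|^2}{\int wh^2}<\infty.$$

**Remark 4.3 (Sharpness).** For $m=2$ and $\Gamma_D=\emptyset$, the spaces $V=\operatorname{span}\{1,x+x^3\}$ and $W=\operatorname{span}\{1,x\}$ satisfy (S) but not (8). Overlap is also needed. Take disjoint, sufficiently narrow nonnegative bumps around points of $\Gamma_N$ at which $D_\varphi\ne0$. They satisfy (S), since any signs can be interpolated by a test at those points.

### 4.2 Oversampled systems

The least-squares rule of [1] uses more tests than unknowns, and the determinant argument is then unavailable. We use the singular zeros of the lifted functions instead. In this subsection, $\ell$ is real-analytic in $\Omega$ and $n$ is arbitrary. Define:
$$V_x:=\{f\in V:f(x)=0,\ \nabla f(x)=0\},\qquad\Omega_1:=\{x\in\Omega:\dim V/V_x=n_x+1\}.$$
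Fix a norm on $W$. By compactness, if $f_j\to f\neq0$ in $V$, then any unit vectors $h_j\in W_{f_j}$ have a subsequence converging to an element of $W_f$.

**Lemma 4.4 (Singular zeros).** *Assume (S). Let $\ell(x_0)\ne0$, and let $f\in V_{x_0}$ have a nonzero quadratic Taylor term $Q$ at $x_0$. Then:*

1. *$Q$ is harmonic, and every $h\in W_f$ satisfies $f=qh$ with $q$ analytic and $q(x_0)>0$;*
2. *for each $g\in V$, we can choose $h\in W_f$ so that $\Delta(g/q)(x_0)=0$.*

*Proof.* (1) Take $g\in V$ with $g(x_0)>0$. Limits of unit vectors in $W_{f\pm\varepsilon g}$ give $h^\pm\in W_f$ with $\pm h^\pm(x_0)\ge0$. By convexity, some $h\in W_f$ vanishes at $x_0$.

Its leading Taylor term $h_k$ is harmonic, of degree $k\ge1$. By scaling, $Qh_k\ge0$, so $Qh_k$ has positive integral over the unit sphere. Orthogonality of spherical harmonics forces $k=2$. (This is the Brelot–Choquet argument; see [12, Proposition 4.2].)

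By (3) and Theorem 2.1, $f=qh$. Hence $Q=q(x_0)h_2$ with $q(x_0)>0$. So $Q$ is harmonic and $f$ changes sign near $x_0$. Every element of $W_f$ therefore vanishes at $x_0$, and the same argument applies to it.

(2) Along a sequence $\varepsilon\downarrow0$, choose unit vectors $h_\varepsilon\in W_{f-\varepsilon g}$ converging to some $h\in W_f$. Write $f=qh$, and let $U$ be a ball around $x_0$ on which $q>0$. Let $Z$ be the zero set of $h$ in $U$.

Write $W=W^0\oplus W^1$, where $W^0$ consists of the tests vanishing on $Z$. Split $h_\varepsilon=h_\varepsilon^0+h_\varepsilon^1$ accordingly. By Theorem 2.1, $h_\varepsilon^0=p_\varepsilon h$ on $U$. Since $h^0_\varepsilon\to h$ in the finite-dimensional space $W^0$, we have $p_\varepsilon\to1$ locally uniformly.

As $h$ changes sign near each $x\in Z$, there are zeros $x_\varepsilon\to x$ of $h_\varepsilon$. By (3), $qh=\varepsilon g$ at $x_\varepsilon$. Consequently:
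$$-\varepsilon^{-1}h^1_\varepsilon(x_\varepsilon)=p_\varepsilon(x_\varepsilon)\,(g/q)(x_\varepsilon)\longrightarrow(g/q)(x).\tag{10}$$

Suppose that $\|h_\varepsilon^1\|/\varepsilon$ were unbounded. By (10), a limit of $h^1_\varepsilon/\|h^1_\varepsilon\|$ would be a nonzero element of $W^1$ vanishing on $Z$, which is impossible. So a subsequence of $-h_\varepsilon^1/\varepsilon$ converges to a test $\dot h$, and $\dot h=g/q$ on $Z$.

By Theorem 2.1, $g/q=\dot h+ph$ on $U$ with $p$ analytic. Both $\dot h$ and $h$ are harmonic, and $h$ and $\nabla h$ vanish at $x_0$. Hence $\Delta(g/q)(x_0)=0$. ∎

**Theorem 4.5 (Rigidity for any number of tests).** *Let $\ell$ be real-analytic and satisfy (S). Assume one of the following:*

1. *$n_x=2$ and $m\ge4$;*
2. *at some $x\in\Omega_1$, the Hessians of the elements of $V_x$ form a subspace of codimension at most one in the symmetric matrices.*

*Then $\Omega_1$ is open and dense in $\Omega$. On each simply connected open subset of $\Omega_1$, there is an analytic $w>0$ such that all the functions $\ell_j/w$ are harmonic.*

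*Proof.* *Step 1: generic points.* In case 2, the hypothesis persists on a dense open set, since it says that certain analytic minors do not vanish. By Lemma 4.4, the Hessians of $V_x$ are exactly the trace-free matrices on this set.

In case 1, work where $\ell_1\ne0$, and put $(s,t,\sigma)=(\ell_2,\ell_3,\ell_4)/\ell_1$. By analyticity, $1,s,t,\sigma$ are independent on every open set. Suppose that $t=\eta(s)$ on a small ball where $\nabla s\ne0$. Then $\eta''\ne0$ at some point. Subtracting the tangent line of $\eta$ there and multiplying by $\ell_1$ gives an element of $V_x$ with Hessian of rank one. This contradicts Lemma 4.4.

So $(s,t)$ are local coordinates on a dense open set, which lies in $\Omega_1$. In these coordinates $\sigma$ is not affine on any open set. Subtracting its tangent plane shows that, for a dense set of $x$, some element of $V_x$ has a nonzero Hessian. This Hessian is trace-free, hence invertible.

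We call the points of these dense sets *generic*.

*Step 2: a common equation.* By Lemma 4.4, the functional $f\mapsto\Delta f(x)$ vanishes on $V_x$ for $x\in\Omega_1$. Thus there are unique analytic coefficients $a$ and $\gamma$ on $\Omega_1$ with:
$$\Delta f=2a\cdot\nabla f+\gamma f\qquad\text{for all }f\in V.\tag{11}$$
For $q>0$, the functions $f/q$ satisfy (11) with the coefficients:
$$\tilde a=a-\nabla\log q,\qquad\tilde\gamma=\gamma+2a\cdot\nabla\log q-\Delta q/q.$$
This substitution preserves $\partial_ia_j-\partial_ja_i$ and $\kappa:=\gamma+|a|^2-\operatorname{div}a$. If these quantities vanish, then $a=\nabla\log w$ on simply connected sets, and $q=w$ gives $\tilde a=0$ and $\tilde\gamma=0$. By continuity, it suffices to show that they vanish at a generic point, which we take as the origin.

*Step 3: $\kappa(0)=0$.* Take $f\in V_0$ with invertible Hessian $H$, and any $h\in W_f$. Put $q=f/h$. Since $h=f/q$ is harmonic, near the origin we have:
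$$2\tilde a\cdot\nabla h+\tilde\gamma h=0.\tag{12}$$
The linear terms give $H\tilde a(0)=0$, so $\tilde a(0)=0$. With $A=D\tilde a(0)$, the quadratic terms then give:
$$2\,Ax\cdot\nabla Q+\tilde\gamma(0)\,Q=0.\tag{13}$$

Now fix $g\in V$ with $g(0)\ne0$, and choose $h$ as in Lemma 4.4(2). The equation for $g/q$ at the origin gives $\tilde\gamma(0)=0$. By (13), $HA$ is antisymmetric. Hence $\operatorname{tr}A=\operatorname{tr}(H^{-1}\cdot HA)=0$, and so $\kappa(0)=0$.

*Step 4: $a$ is closed.* Fix $i\ne j$. There is $f\in V_0$ with $Q=x_ix_j$, after a rotation of the axes in case 1. Choose $f_k\to f$ in $V_0$ with invertible Hessians, and unit vectors $h^{(k)}\in W_{f_k}$ converging to some $h\in W_f$.

Write $f_k=q_kh^{(k)}$ and $f=qh$. The quadratic term of $h$ is nonzero. Comparing quadratic and cubic terms therefore shows that $q_k(0)\to q(0)$ and $\nabla q_k(0)\to\nabla q(0)$. By Step 3, $a(0)=\nabla\log q_k(0)$ for every $k$. Hence $\tilde a(0)=0$ for $q$ as well.

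So (12) again implies (13). The coefficients of $x_i^2$ and $x_j^2$ give $A_{ij}=A_{ji}=0$. Thus $\partial_ia_j=\partial_ja_i$ at the origin. ∎

**Remark 4.6 (Four unknowns are needed).** The following example uses the fact that certain hyperbolas lie in level sets of harmonic polynomials [15]. Put $\tau=5-2\sqrt5$ and $\phi=(1+\sqrt5)/2$. Let $\Gamma_D=\emptyset$ and $V=\operatorname{span}\{1,x,y^2-\tau x^2\}$, and let $W$ consist of the harmonic polynomials of degree at most five. For real $\alpha,\sigma,\nu$, define:
$$f=\alpha(y^2-\tau x^2)+2\tau\sigma x+\nu,\qquad p=y\bigl[\alpha^2y^2+5(\alpha x-\sigma)^2-\phi\alpha f\bigr].$$
Then $pf\in W$. Indeed, for $(\alpha,\sigma)=(1,0)$ and $\zeta=x+\mathrm iy$, expansion gives:
$$-\phi\,pf=\operatorname{Im}\bigl[\zeta^5-(1+\phi^2)\nu\zeta^3+\phi^2\nu^2\zeta\bigr].$$
The general case follows by translation in $x$, scaling and continuity.

Let $\Omega$ be the disk of small radius $\rho$ about $(0,1)$. If $f$ has no zero in $\Omega$, then $1$ or $-1$ lies in $W_f$. If $f\neq0$ has a zero, normalize it by $\alpha^2+\sigma^2=1$. Then $p=\alpha^2+5\sigma^2+O(\rho)>0$, so $pf\in W_f$. Thus (S) holds.

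However, (11) reads $\Delta f=(1-\tau)f_y/y$, for which $\kappa=(1-\tau)(3-\tau)/(4y^2)\ne0$. So no weight makes $V$ harmonic on any open set.

## 5 Elliptic FokasNet constructions

We now apply the above results to the geometries of [1].

### 5.1 Disk and ball

For Neumann data on these domains, [1] takes $V=W$, so $\mu_*=0$. The next result lists all the alternatives.

**Corollary 5.1 (Admissible lifts on a ball).** *Let $\Omega$ be a disk or a ball and $\Gamma_D=\emptyset$. Let $\varphi$ be a basis of the harmonic polynomials of degree at most $N\ge1$, with $\varphi_1=1$, and let $\ell=\varphi$ on $\partial\Omega$. For $R(u)=u^3$ or $e^u$, there is at most one completion for all data and networks if and only if $\ell=\ell_1\varphi$ and $\ell_1\ge0$.*

*Proof.* If $f=\ell_1h$ with $\ell_1\geq0$ and $0\neq h\in W$, then $h\in W_f$ and $B_0(f,h)=\int_{\partial\Omega}h\,\partial_nh\ge0$. So Proposition 4.1 gives uniqueness.

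Conversely, uniqueness implies (S). We have $m\ge3$, and the lift overlaps because $\ell_2/\ell_1$ is nonconstant on the boundary. Theorem 4.2 gives (8). By continuity, $\varphi(x)$ is an eigenvector of $M$ for each $x\in\partial\Omega$. The eigenvalue is constant, since $\partial\Omega$ is connected. These vectors span $\mathbb R^m$, so $M$ is scalar. Hence $\ell=\ell_1\varphi$, where $\ell_1$ does not change sign and equals $1$ on the boundary. ∎

In particular, extending the trace along radii and multiplying by a cutoff is not admissible.

### 5.2 Square and parallelogram

Let $\Omega=(0,1)^2$, with Dirichlet data on the vertical sides. For the Coons lift, the elements of $V$ have the form:
$$f(x,y)=(1-y)g_0(x)+y\,g_1(x),\qquad g_i(0)=g_i(1)=0.\tag{14}$$

**Proposition 5.2 (The Coons lift has infinite threshold).** *Suppose that $V$ contains $f=(1-y)\,x(1-x)(3x-1)$, as it does in [1]. Then (S) fails for every test family. Hence $\mu_*=\infty$, and there is a problem $-\Delta u+u^3=F$ for which the exact network has two completions.*

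*Proof.* Any $h\in W_f$ satisfies $h\le0$ for $x<\frac13$ and $h\ge0$ for $x>\frac13$. So it vanishes on $x=\frac13$. Schwarz reflection gives $h(\frac23,y)=-h(0,y)=0$. Since $f(\frac23,y)>0$, this contradicts (3). The remaining claims follow from Proposition 4.1. ∎

The same reflection applies to the parallelogram of [1], whose Dirichlet sides are also $x=0$ and $x=1$.

The problem in Proposition 5.2 may depend on the tests. The next problem is explicit, and it applies to every trace space and to the full GR. It uses the forced Bratu equation and the first test of [1, Appendix B.2].

**Proposition 5.3 (A stable problem without nearby completions).** *Let $R(u)=-e^u$, and take the data from the solution:*
$$u^\dagger(x,y)=\log\bigl(\pi^2-1+5\cos2\pi y\bigr).$$
*Then $u^\dagger$ has gap greater than $\frac13$ and equals the Coons lift of its own trace. Suppose that the tests include $h=\sin\pi x\,\cosh\pi(y-\frac12)$. Then the error $s=u_\theta-u^\dagger$ of any completed approximation satisfies:*
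$$\int e^{u^\dagger}h\,(e^s-1-s)=-\int e^{u^\dagger}h\,\beta v_\theta.\tag{15}$$
*In particular, the constant network $v_\theta\equiv\varepsilon$ has no completion for any $\varepsilon>0$. For $v_\theta\equiv-\varepsilon$ and small $\varepsilon$, every completion has $\|s\|_\infty\ge C\sqrt\varepsilon$, where $C>0$ depends only on the gate.*

*Proof.* The potential is $c=-e^{u^\dagger}=-\pi^2+1+X'(y)$, with $X=-\frac5{2\pi}\sin2\pi y$. For $\psi\in H^1_D$ we have $\int\psi_x^2\ge\pi^2\int\psi^2$. Since $X(0)=X(1)=0$, integration by parts gives:
$$B_c(\psi,\psi)\ge\int(\psi_y-X\psi)^2+(1-X^2)\psi^2\ge\Bigl(1-\frac{25}{4\pi^2}\Bigr)\int\psi^2.$$
The last constant exceeds $\frac13$.

Coons interpolation reproduces functions of $y$ alone. Hence $s=f+\beta v_\theta$ with $f$ as in (14). For such $f$ we have $\int f_xh_x=\pi^2\int fh$. Moreover $\int f_yh_y=0$, since $f_y$ does not depend on $y$ and $h(x,0)=h(x,1)$. Thus:
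$$B_c(f,h)=\int(1-5\cos2\pi y)\,fh.$$
The weight $(1-5\cos2\pi y)\cosh\pi(y-\frac12)$ is even about $y=\frac12$. It has mean zero, because:
$$\int_0^1\cosh\pi(y-\tfrac12)\,dy=\frac2\pi\sinh\frac\pi2=5\int_0^1\cos2\pi y\,\cosh\pi(y-\tfrac12)\,dy.$$
As $f$ is affine in $y$, we obtain $B_c(f,h)=0$. That is, $\int\nabla f\cdot\nabla h=\int e^{u^\dagger}fh$.

We also have $\int\nabla(\beta v_\theta)\cdot\nabla h=0$, since $h$ is harmonic and $\beta$ vanishes on the boundary. The GR tested with $h$ therefore reads:
$$\int e^{u^\dagger}fh-\int e^{u^\dagger}(e^s-1)h=0,$$
which is (15). The last two claims follow from $e^s-1-s\ge0$, and from $e^s-1-s\le s^2$ for $|s|\le1$. ∎

For $v_\theta\equiv\varepsilon$, a least-squares solve may still return coefficients, but they cannot satisfy the GR.

## 6 Conclusion

The lift of a FokasNet decides whether its completion is well posed. Formula (7) gives the exact gap that a lift requires, and only the harmonic extension can require none. Under the hypotheses of Section 4, a finite requirement already forces a weighted harmonic lift. These results do not contradict the conditional theorems of [1], or its experiments on particular data. They show that, for the Coons lift, the stability hypothesis of those theorems cannot be deduced from the stability of the PDE.

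Some cases remain open. For oversampled systems, Theorem 4.5 requires analyticity and gives the weight only locally on a dense open set. In three or more dimensions it also assumes a condition on second derivatives. Finally, we have not treated the space–time Global Relation, where the terminal moment makes the lift enter even for the linear heat equation.
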